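\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\vbar}{\bar v}
\newcommand{\vhat}{\hat v}
\newcommand{\chat}{\hat c}

\begin{document}

\title{A Minimax Optimal Stepsize For Approximate Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate dynamic programming merges noisy observations into a value function by means of a stepsize. Ryzhov, Frazier and Powell found the stepsize that minimizes the prediction error of a single iteration, in a problem with one state and one action. We derive a closed-form stepsize that is minimax optimal for a whole synchronous run, over all finite Markov decision processes with a given noise level. Its worst-case cumulative squared error is within an additive constant of that of the best rule, even among rules that see all samples in advance. The stepsize behaves like $a/n$, where $a=(3+\sqrt{1+8\gamma})/(4(1-\gamma))$ and $\gamma$ is the discount factor. For Q-learning with $d$ state-action pairs and rewards in $[0,1]$, a tuning-free version reaches accuracy $\varepsilon$ with probability $1-p$ in $\frac94(1-\gamma)^{-4}\varepsilon^{-2}\log(2d/p)$ iterations, which removes the extra logarithms from earlier bounds. We also find the exact asymptotic worst-case constant of Q-learning, optimized over all deterministic stepsize sequences.
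\end{abstract}

\section{Introduction}

Approximate dynamic programming (ADP) is used in inventory control, energy storage, fleet management and other areas where the expectation in Bellman's equation can be simulated but not computed. Simulations are costly in these applications, and the number required depends heavily on the stepsize.

Consider a finite Markov decision process (MDP) with discount factor $\gamma\in(0,1)$ and $d$ state-action pairs $i=(S,x)$. Write $\beta=1-\gamma$ and $H=1/\beta$. The vector $v^*$ of optimal values is the fixed point of
\[
(Tv)(i)=c(i)+\gamma\sum_{S'}P(S'\mid i)\max_{x}v(S',x),
\]
a $\gamma$-contraction in the maximum norm $\|\cdot\|$. Approximate value iteration obtains a noisy observation $\vhat^n$ of $T\vbar^{n-1}$ and sets
\begin{equation}\label{eq:update}
\vbar^n=(1-\alpha_{n-1})\vbar^{n-1}+\alpha_{n-1}\vhat^n,\qquad \alpha_{n-1}\in[0,1].
\end{equation}
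Synchronous Q-learning \cite{WD} is the best-known example. We say that a stepsize sequence has \emph{gain} $A$ if $n\alpha_n\to A$.

Building on \cite{GP}, Ryzhov, Frazier and Powell \cite{RFP} optimized the stepsize for one state and one action, with $\vbar^0=0$ and i.i.d.\ rewards of mean $c$ and variance $\sigma^2$. In that model $\E\vbar^n=\delta^nc$ and $\operatorname{Var}\vbar^n=\lambda^n\sigma^2$, where $\delta^n$ and $\lambda^n$ depend on the earlier stepsizes. Their main result \cite[Theorem 3]{RFP} is that
\begin{equation}\label{eq:osavi}
\alpha_n=\frac{\beta\lambda^n\sigma^2+(1-\beta\delta^n)^2c^2}{\beta^2\lambda^n\sigma^2+(1-\beta\delta^n)^2c^2+\sigma^2},
\end{equation}
a rule called OSAVI, minimizes the next prediction error $\E(\vbar^{n+1}-\E\vhat^{n+1})^2$. This guarantee covers one iteration, measures distance to the mean observation rather than to $v^*$, and involves no maximization over actions. OSAVI is applied to general MDPs as a heuristic.

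For general MDPs, the literature analyzes particular families of stepsizes \cite{EM,DM,BLW}. Wainwright \cite{Wa} bounds the error under $\alpha_n=1/(1+\beta n)$, with a leading term of order $H^{3/2}n^{-1/2}$ times the noise level. For Q-learning with rewards in $[0,1]$, Li et al.\ \cite{Li} obtain accuracy $\varepsilon\le1$ with probability $1-p$ once
\begin{equation}\label{eq:li}
n\ge C H^4\varepsilon^{-2}(\log n)^4\log(dn/p).
\end{equation}
They also show that the exponent $4$ is necessary for constant and rescaled linear stepsizes. Peng \cite{Pe} treats the harder asynchronous setting and obtains the quartic rate with two logarithmic factors. The exponent can be lowered to $3$ by algorithms other than \eqref{eq:update} \cite{AMK,Wb}. The obstacle for \eqref{eq:update} is overestimation \cite{TS}, which produces a bias of order $\sqrt\alpha$ when actions are tied \cite{Li,ZX}. To our knowledge, none of this work identifies the best stepsize for general MDPs.

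Our contributions are as follows. 1) We compute the exact worst-case error of every deterministic stepsize sequence, over all MDPs with a given noise level. 2) We derive a closed-form rule, and prove that its cumulative squared error is minimax optimal up to an additive constant independent of the length of the run. The competing rules may be adaptive, randomized or anticipating. 3) For Q-learning, we replace \eqref{eq:li} by $n\ge\frac94H^4\varepsilon^{-2}\log(2d/p)$, for every $\varepsilon>0$, using a stepsize that depends only on $\gamma$ and the iteration count. 4) We find the exact asymptotic worst-case constant of Q-learning for each gain $A>H/2$, and show that no deterministic sequence beats the best gain. All results concern synchronous updates with a stepsize shared by all pairs.

Section \ref{sec:setup} defines optimality and examines the limits of the single-action model. Section \ref{sec:opt} derives the new rule, proves that it is optimal, and applies it to Q-learning. Section \ref{sec:num} evaluates the constants numerically.

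\section{Setup and motivation}\label{sec:setup}

Section \ref{sec:model} describes the class of problems and the objective. Section \ref{sec:motivation} explains why a model with one action cannot reveal the best stepsize.

\subsection{Mathematical model}\label{sec:model}

A \emph{problem} consists of a finite MDP, a deterministic vector $\vbar^0$, and i.i.d.\ random maps $\hat T^n$ with $\E\hat T^nv=Tv$. We put
\[
\vhat^n=\hat T^n\vbar^{n-1},\qquad \xi^n=\vhat^n-T\vbar^{n-1},\qquad e^n=\vbar^n-v^*.
\]
Fix $B,\sigma>0$. A problem belongs to $\cP(B,\sigma)$ if $\|e^0\|\le B$ and, in every run with deterministic stepsizes,
\begin{equation}\label{eq:noise}
\E\Big\|\sum_{k=1}^nw_k\xi^k\Big\|^2\le\sigma^2\sum_{k=1}^nw_k^2\qquad\text{for all $n$ and all }w\in\mathbb R^n.
\end{equation}
The numbers of states and actions are unrestricted. The model of \cite{RFP} satisfies these conditions with $B=|c|H$ and the same $\sigma$. If each coordinate of $\xi^n$ is conditionally sub-Gaussian with variance parameter $s^2$, integrating the union bound gives \eqref{eq:noise} with $\sigma^2=2s^2\log(2ed)$. This covers Q-learning with bounded rewards.

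A \emph{rule} assigns to each problem a sequence of random variables $\alpha_n\in[0,1]$. They may depend on the problem, on past and future samples, and on additional randomness. The worst-case error of a rule is
\[
\cE_n=\sup_{\cP(B,\sigma)}\big(\E\|e^n\|^2\big)^{1/2}.
\]
We seek to minimize both $\sum_{n<N}\cE_n^2$ and $\limsup_n n\cE_n^2$.

Let $w_{0,n}=\prod_{j<n}(1-\alpha_j)$, and let $w_{k,n}=\alpha_{k-1}\prod_{j=k}^{n-1}(1-\alpha_j)$ for $1\le k\le n$. These $n+1$ weights sum to one. For a sequence $y$, define
\[
(\cL y)_n=\sum_{k=1}^nw_{k,n}y_{k-1},\qquad W^n=\sum_{k=1}^nw_{k,n}\xi^k,\qquad \zeta_n=\sum_{k=1}^nw_{k,n}^2.
\]
Unrolling \eqref{eq:update} gives
\begin{equation}\label{eq:error}
e^n=w_{0,n}e^0+W^n+\sum_{k=1}^nw_{k,n}\big(T\vbar^{k-1}-Tv^*\big).
\end{equation}

We will use Chung's lemma \cite{Ch} in the following form. If
\[
y_{n+1}=\Big(1-\frac{\rho+o(1)}n\Big)y_n+\frac{C+o(1)}{n^{1+s}},\qquad \rho>s>0,
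\]
then $n^sy_n\to C/(\rho-s)$. For $A>1/2$, put
\begin{equation}\label{eq:munu}
\mu=\frac{2A}{2A-1},\qquad \nu=\frac A{\sqrt{2A-1}}.
\end{equation}
For stepsizes of gain $A$, apply the lemma to $\zeta_n$, $w_{0,n}$, $\sum_{k\ge1}w_{k,n}^4$ and $(\cL y)_n$. This yields
\begin{equation}\label{eq:chung}
n\zeta_n\to\nu^2,\qquad \max_{0\le k\le n}w_{k,n}=o(n^{-1/2}),\qquad \sqrt n\,y_n\to y\ \Rightarrow\ \sqrt n\,(\cL y)_n\to\mu y.
\end{equation}

\subsection{Motivation: limits of the single-action model}\label{sec:motivation}

With one action per state, the problem has an elementary exact solution. The scalar recursion below goes back to Dvoretzky \cite{Dv}.

\begin{proposition}\label{prop:one}
Suppose that each state has one action, $\|e^0\|\le B$, and $\E\xi^n(i)^2\le\sigma^2$ for all $n,i$. For deterministic stepsizes, let $m_0=B^2$ and $m_{n+1}=(1-\beta\alpha_n)^2m_n+\alpha_n^2\sigma^2$. Then $\E e^n(i)^2\le m_n$, with equality in the single-state model with $B=|c|H$. The rule
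\[
\alpha_n=\min\Big\{1,\frac{\beta m_n}{\beta^2m_n+\sigma^2}\Big\}
\]
minimizes all the $m_n$ simultaneously.
\end{proposition}

\begin{proof}
We have $e^{n+1}=((1-\alpha_n)I+\alpha_n\gamma P)e^n+\alpha_n\xi^{n+1}$. The two terms are orthogonal in $L^2$, and the matrix is nonnegative with row sums $1-\beta\alpha_n$. Minkowski's inequality and induction give the bound, and there is no loss when $d=1$. The stated rule minimizes $m_{n+1}$ given $m_n$. Since $m_{n+1}$ is increasing in $m_n$, induction gives the last claim.
\end{proof}

OSAVI can be far from this optimum, even in its own model. The next result, proved in Appendix \ref{app:proofs}, also identifies its gain.

\begin{proposition}\label{prop:osavi}
The rule \eqref{eq:osavi} with $\alpha_0=1$ has gain $H$. In the single-state model with $c=\sigma$, its mean squared error at $n=\lceil\frac12H\log H\rceil$ is at least $2\gamma^2H/(2+\log H)^2$ times the minimum.
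\end{proposition}

For gain $A>H/2$, Chung's lemma gives $nm_n\to\sigma^2A^2/(2\beta A-1)$, which is smallest at $A=H$. So OSAVI does have the right gain when there is one action. With several actions, however, the maximum turns noise into bias, and bootstrapping carries that bias forward. We will see that this changes the optimal gain.

\section{An optimal stepsize for general dynamic programs}\label{sec:opt}

Section \ref{sec:derivation} derives the rule and states the main theorem, and Section \ref{sec:lower} proves the lower bounds. Sections \ref{sec:q} and \ref{sec:exact} treat Q-learning with bounded rewards.

\subsection{Derivation}\label{sec:derivation}

Given stepsizes $\alpha$, let $b_0=B$, $z_0=0$, and
\begin{equation}\label{eq:bz}
b_{n+1}=(1-\alpha_n)b_n+\alpha_n\gamma(b_n+z_n),\qquad
z_{n+1}=\sqrt{(1-\alpha_n)^2z_n^2+\alpha_n^2\sigma^2}.
\end{equation}
Here $z_n=\sigma\sqrt{\zeta_n}$ measures the smoothed noise, and $b_n$ measures the error inherited from earlier approximations. Their sum $R_n=R_n(\alpha)$ satisfies
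\begin{equation}\label{eq:R}
R_n=w_{0,n}B+z_n+\gamma(\cL R)_n.
\end{equation}
The upper bound in the next result is a version of the sandwich bound of \cite{Wa}. The lower bound uses duplicated actions, as does the hard example of \cite{Li}.

\begin{proposition}\label{prop:worst}
For deterministic stepsizes, $\cE_n=R_n(\alpha)$ for all $n$. For any rule and any $N$, there is a random vector $\tilde\alpha\in[0,1]^N$ such that $\cE_n\ge\E R_n(\tilde\alpha)$ for all $n\le N$.
\end{proposition}

\begin{proof}
For deterministic stepsizes, take $L^2$ norms in \eqref{eq:error} and use \eqref{eq:noise}. Comparison with \eqref{eq:R} gives $\cE_n\le R_n$ by induction.

For the lower bound, take one state and $d$ actions with independent $N(0,s^2)$ rewards, where $s^2=\sigma^2/(2\log(2ed))$. Start from $\vbar^0=(B,\dots,B)$. This problem lies in $\cP(B,\sigma)$ and has $v^*=0$. By \eqref{eq:error}, the variable $Y_n=\max_xe^n(x)$ satisfies, on every sample path,
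\begin{equation}\label{eq:max}
Y_n=w_{0,n}B+\max_xW^n(x)+\gamma(\cL Y)_n.
\end{equation}
Let $h_d(w)=\max_x\sum_{k=1}^Nw_k\xi^k(x)$. The maximum of $d$ independent standard normals, divided by $\sqrt{2\log d}$, tends to one in $L^1$. Hence $h_d(w)\to\sigma|w|$ in $L^1$ for each $w$, where $|w|$ is the Euclidean norm. The Lipschitz constant of $h_d$ is at most $\sum_{k\le N}\|\xi^k\|$, whose mean is at most $N\sigma$. Covering the unit ball by finite nets, we obtain
\[
\eta_d:=\sup_{|w|\le1}\big|h_d(w)-\sigma|w|\big|\to0\quad\text{in }L^1.
\]
However the stepsizes are chosen, $\max_xW^n(x)\ge z_n-\eta_d$ for $n\le N$. Comparing \eqref{eq:max} with \eqref{eq:R} gives $Y_n\ge R_n(\alpha)-H\eta_d$ by induction. Thus $\cE_n\ge\E R_n(\alpha)-H\E\eta_d$.

Along a subsequence of $d$, the law of $(\alpha_0,\dots,\alpha_{N-1})$ converges weakly to that of some $\tilde\alpha$. Since each $R_n$ is continuous on $[0,1]^N$, the second claim follows. For deterministic stepsizes $\tilde\alpha=\alpha$, which completes the first claim.
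\end{proof}

If the stepsizes have gain $A>H/2$, Chung's lemma applied to \eqref{eq:bz} gives
\begin{equation}\label{eq:gain}
\frac{b_n}{z_n}\to\frac{2\gamma A}{2\beta A-1},\qquad n\cE_n^2\to\sigma^2\frac{A^2(2A-1)}{(2\beta A-1)^2}.
\end{equation}
The derivative of the last expression has the sign of $2\beta A^2-3A+1$. Its unique minimizer is therefore $a$, and its minimum is $K\sigma^2$, where
\begin{equation}\label{eq:aK}
a=\frac{3+\sqrt{1+8\gamma}}{4(1-\gamma)},\qquad K=\frac{a^4}{2a-1}.
\end{equation}
We record the relations
\begin{equation}\label{eq:ident}
\beta=\frac{3a-1}{2a^2},\qquad \gamma=\frac{(2a-1)(a-1)}{2a^2},\qquad H<a<\tfrac32H.
\end{equation}
At gain $a$, the ratio $b_n/z_n$ tends to $a-1$. This suggests keeping upper bounds on $b_n$ and $z_n$ in that proportion from the start, and choosing a stepsize that shrinks both by the same factor. Writing $r_n$ for the sum of the two bounds leads to our main result.

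\begin{theorem}\label{thm:main}
Let $r_0=aB/(a-1)$, and define
\begin{equation}\label{eq:rule}
\alpha_n=\frac{ar_n^2}{ar_n^2+K\sigma^2},\qquad r_{n+1}=\Big(1-\frac{\alpha_n}{2a}\Big)r_n.
\end{equation}
\begin{enumerate}
\item[(i)] This rule has gain $a$, and it satisfies $\cE_n\le r_n$ and $n\cE_n^2\to K\sigma^2$. For $0<\varepsilon\le r_0$, we have $\cE_n\le\varepsilon$ whenever
\[
n\ge K\sigma^2/\varepsilon^2+2a\log(r_0/\varepsilon).
\]
\item[(ii)] For every $N$, this rule satisfies
\[
\sum_{n<N}\cE_n^2\le K\sigma^2\log\Big(1+\frac{Nr_0^2}{K\sigma^2}\Big)+\frac43ar_0^2.
\]
\item[(iii)] Let $\underline r=\min\{B/2,\,H\sigma/6\}$. For every $N$, every rule satisfies
\[
\sum_{n<N}\cE_n^2\ge K\sigma^2\log\Big(1+\frac{N\underline r^2}{K\sigma^2}\Big).
\]
In particular, every rule has $\limsup_nn\cE_n^2\ge K\sigma^2$.
\end{enumerate}
\end{theorem}

The bounds in (ii) and (iii) differ by at most $2K\sigma^2\log(r_0/\underline r)+\frac43ar_0^2$, uniformly in $N$.

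\begin{proof}[Proof of (i) and (ii)]
Put $u_n=r_n/a$ and $\rho=1-1/(2a)$. Then
\[
u_{n+1}=(1-\alpha_n+\rho\alpha_n)u_n,\qquad \gamma a=\rho(a-1),\qquad \alpha_n\sigma^2=2\rho(1-\alpha_n)u_n^2.
\]
We claim that $b_n\le(a-1)u_n$ and $z_n\le u_n$. This holds at $n=0$. If it holds at $n$, then
\begin{align*}
b_{n+1}&\le(1-\alpha_n)(a-1)u_n+\alpha_n\gamma au_n=(a-1)u_{n+1},\\
z_{n+1}^2&\le\big[(1-\alpha_n)^2+2\rho\alpha_n(1-\alpha_n)\big]u_n^2\le u_{n+1}^2.
\end{align*}
Proposition \ref{prop:worst} now gives $\cE_n\le r_n$.

The recursion for $r_n$ implies
\begin{equation}\label{eq:steps}
\alpha_n\le2a\log\frac{r_n}{r_{n+1}},\qquad
\frac{\alpha_n}{ar_n^2}\le\frac1{r_{n+1}^2}-\frac1{r_n^2}\le\frac{\alpha_n}{a(1-\alpha_n)r_n^2}=\frac1{K\sigma^2}.
\end{equation}
Summing the identity $1=\alpha_n+K\sigma^2\alpha_n/(ar_n^2)$, and then the last bound in \eqref{eq:steps}, we obtain
\begin{equation}\label{eq:two}
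n\le\frac{K\sigma^2}{r_n^2}+2a\log\frac{r_0}{r_n},\qquad \frac1{r_n^2}\le\frac1{r_0^2}+\frac n{K\sigma^2}.
\end{equation}
The first inequality gives the iteration count, since its right side is decreasing in $r_n$. Together, the two give $nr_n^2\to K\sigma^2$. Hence the gain is $a$, and \eqref{eq:gain} completes (i).

For (ii), observe that $r_n^2=K\sigma^2\alpha_n/a+\alpha_nr_n^2$ and $r_n^2-r_{n+1}^2\ge3\alpha_nr_n^2/(4a)$. With \eqref{eq:steps}, this gives
\[
\sum_{n<N}r_n^2\le K\sigma^2\log(r_0^2/r_N^2)+\tfrac43ar_0^2.
\]
The second inequality in \eqref{eq:two} finishes the proof.
\end{proof}

By Proposition \ref{prop:osavi} and \eqref{eq:gain}, OSAVI has $n\cE_n^2\to(1+\gamma)H^3\sigma^2$. The same holds for the rule of \cite{Wa}. Since $a\ne H$, both are strictly suboptimal for every $\gamma\in(0,1)$.

The gain $a$ is already relevant with two actions. For deterministic stepsizes and any $d\ge2$, taking expectations in \eqref{eq:max} shows that the overestimation bias $\E Y_n$ is exactly $R_n$, with $\sigma$ replaced by $\E\max_x\xi^1(x)$. The value of $a$ does not depend on $\sigma$.

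\subsection{Optimality analysis}\label{sec:lower}

Formula \eqref{eq:gain} says nothing about stepsizes that oscillate, restart or react to the data. To handle them, we show that no step can reduce $2b_n+z_n$ by much. By scaling, we take $\sigma=1$ in the lemmas and proofs of this section. Note that $b_n\ge\gamma^nB>0$. For $t\in(0,1)$, define
\[
\phi_n=\min\{2b_n+z_n,\,tH\},\qquad y_n=\frac{z_n}{2b_n+z_n},\qquad f(y)=y(\beta-\gamma y)_+^2,
\]
and let $G(\phi)=1/\phi+2\beta^2\phi$.

\begin{lemma}\label{lem:step}
For any stepsizes,
\begin{equation}\label{eq:stepa}
\phi_{n+1}^{-2}-\phi_n^{-2}\le f(y_n)/(1-t^2).
\end{equation}
If $t^2=1/2$, then also
\begin{equation}\label{eq:stepb}
G(\phi_{n+1})-G(\phi_n)\le\phi_nf(y_n)/2.
\end{equation}
\end{lemma}

\begin{proof}
Write $\phi,y,\alpha$ for $\phi_n,y_n,\alpha_n$. Put $z=y\phi\le z_n$ and $b=(1-y)\phi/2\le b_n$. Let $g=\phi(\beta-\gamma y)_+\le t$ and $q=\sqrt{1-g^2}$. The Cauchy--Schwarz inequality gives $z_{n+1}\ge q(1-\alpha)z+g\alpha$. Also $2\gamma(b+z)+g=\gamma(1+y)\phi+g\ge\phi$. Hence
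\[
2b_{n+1}+z_{n+1}\ge(1-\alpha)(2b+qz)+\alpha\big(2\gamma(b+z)+g\big)\ge\psi,\qquad \psi:=\phi-(1-q)z.
\]
Since $\psi\le tH$, we have $\phi_{n+1}\ge\psi\ge q\phi$. Moreover, $\phi-\psi=\phi^3f(y)/(1+q)$. Therefore
\[
\frac1{\psi^2}-\frac1{\phi^2}=\frac{\phi-\psi}{\phi^2}\Big(\frac\phi{\psi^2}+\frac1\psi\Big)\le\frac{f(y)}{q^2},
\]
which proves \eqref{eq:stepa}. If $t^2=1/2$, then $G$ is decreasing on $(0,tH]$, and $q\ge1/2$ gives $1/q-2g^2\le(1-g^2)/q=q$. Using $g\le\beta\phi$, we obtain
\[
G(\psi)-G(\phi)=(\phi-\psi)\Big(\frac1{\phi\psi}-2\beta^2\Big)
\le\frac{\phi f(y)}{1+q}\Big(\frac1q-2g^2\Big)\le\frac{\phi f(y)}2.\qedhere
\]
\end{proof}

The constant $K$ enters through a tangent line to $f$. Let $\kappa=a/(2a-1)<1$, so that $K=\kappa a^3$. The following lemma is proved in Appendix \ref{app:proofs}.

\begin{lemma}\label{lem:tangent}
For $y\ge0$, we have $f(y)\le(1+y-\kappa)/a^3$ and $f(y)\le4\beta^3/(27\gamma)$. Furthermore, $K\le\frac{27}{16}H^3$.
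\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
We may assume that $\cE_n<\infty$ for $n<N$. Run \eqref{eq:bz} with the random stepsizes $\tilde\alpha$ of Proposition \ref{prop:worst}, and take $t^2=1/2$. Since $\phi_n(1+y_n)/2\le R_n$, the two lemmas give
\[
G(\phi_{n+1})-G(\phi_n)\le a^{-3}\big(R_n-\kappa\phi_n/2\big).
\]
Let $X_n=\E G(\phi_n)$. By Jensen's inequality, $1/X_n\le\E\phi_n\le2\cE_n$. Taking expectations and applying the arithmetic--geometric mean inequality, we find
\[
X_{n+1}-X_n\le\frac1{a^3}\Big(\cE_n-\frac\kappa{2X_n}\Big)\le\frac{X_n\cE_n^2}{2K}.
\]
With $L_n=\sum_{k<n}\cE_k^2/K$, this yields $X_n^2\le X_0^2e^{L_n}$, and so $\cE_n^2\ge e^{-L_n}/(4X_0^2)$. It follows that
\[
e^{L_{n+1}}\ge e^{L_n}\big(1+\cE_n^2/K\big)\ge e^{L_n}+\frac1{4KX_0^2}.
\]
Finally, $X_0\le2/\phi_0$, so $1/(2X_0)\ge\phi_0/4\ge\underline r$. Summing over $n<N$ gives $e^{L_N}\ge1+N\underline r^2/K$, as claimed.
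\end{proof}

A rule could sacrifice its earlier errors in order to do well at one iteration specified in advance. The next result limits what this can achieve.

\begin{theorem}\label{thm:budget}
For every rule and every $n$,
\[
\cE_n\ge\bigg(\frac{2\beta}\sigma+\sqrt{\frac1{B^2}+\frac{16\beta^3n}{27\gamma\sigma^2}}\bigg)^{-1}.
\]
Consequently, $\liminf_n\,n\inf_{\text{rules}}\cE_n^2\ge\frac{27}{16}\gamma H^3\sigma^2\ge\gamma K\sigma^2$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:worst}, it suffices to bound $R_n$ for an arbitrary sequence. We may assume that $t^2:=2\beta R_n<1$. We have $\phi_n\le2R_n$ and $\phi_0^{-2}\le\beta^2/t^2+1/(4B^2)$. Summing \eqref{eq:stepa} and using Lemma \ref{lem:tangent} gives
\[
\frac{1-t^2}{R_n^2}\le\frac1{B^2}+\frac{16\beta^3n}{27\gamma(1-t^2)}.
\]
Multiply by $1-t^2$, and note that $(1-t^2)/R_n=1/R_n-2\beta$.
\end{proof}

\subsection{Algorithmic procedure for Q-learning}\label{sec:q}

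The rule \eqref{eq:rule} uses $B$ and $\sigma$ to pass quickly through the initial phase. When they are unknown, we can use
\begin{equation}\label{eq:harmonic}
\alpha_n=\frac a{a+n},\qquad n=0,1,\dots
\end{equation}
By \eqref{eq:gain}, this rule attains the optimal limit $n\cE_n^2\to K\sigma^2$ for all $B$ and $\sigma$ at once.

We now give a finite-time guarantee for \eqref{eq:harmonic}. In a \emph{Q-learning problem}, $\vbar^0\in[0,H]^d$ and
\[
(\hat T^nv)(i)=\chat^n(i)+\gamma\max_xv(S^n(i),x).
\]
The samples $(\chat^n(i),S^n(i))$ are independent over $n$ and $i$, their law depends only on $i$, and $\chat^n(i)\in[0,1]$. The iterates remain in $[0,H]^d$.

\begin{theorem}\label{thm:q}
Run any Q-learning problem with the stepsizes \eqref{eq:harmonic}. For each $n\ge1$ and $p\in(0,1)$, with probability at least $1-p$,
\[
\|\vbar^n-v^*\|\le aH\sqrt{\frac{\log(2d/p)}{n+a-1}}\le\frac3{2(1-\gamma)^2}\sqrt{\frac{\log(2d/p)}n}.
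\]
\end{theorem}

Like Peng \cite{Pe}, we compare the iterates with two fixed envelopes around $v^*$. The envelopes in \cite{Pe} come from Bernstein's inequality and a quadratic variance certificate. Ours come from an exponential-utility Bellman operator of the kind introduced in \cite{HM}. This removes the restriction on the accuracy and the need for a union bound over iterations. Stepsizes of the form \eqref{eq:harmonic} are classical; see \cite{Jin} for related calculations with their weights.

\begin{proof}
For $\theta\ne0$ and $y\in[0,H]$, let
\[
(T_\theta v)(i)=\frac1\theta\log\E\exp\big(\theta(\hat T^1v)(i)\big),\qquad
\psi_\theta(y)=\frac1\theta\log\Big(1+(e^{\theta H}-1)\frac yH\Big).
\]
The operator $T_\theta$ is monotone, and adding a constant $C$ to $v$ adds $\gamma C$ to $T_\theta v$. The function $\psi_\theta$ is increasing and fixes $0$ and $H$. Hoeffding's lemma, applied to a $\{0,H\}$-valued variable with mean $y$, gives $|\psi_\theta(y)-y|\le|\theta|H^2/8$.

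Fix $\theta>0$, and put $u^\pm=\psi_{\pm\theta}(v^*)$ coordinatewise. Since $\psi_\theta$ is concave, for $c\in[0,1]$ we have
\[
\psi_\theta(c+\gamma y)\ge\beta\psi_\theta(Hc)+\gamma\psi_\theta(y)\ge c+\gamma\psi_\theta(y).
\]
Thus $\hat T^1u^+\le\psi_\theta(\hat T^1v^*)$. Because $\exp(\theta\psi_\theta)$ is affine and $\E\hat T^1v^*=v^*$, it follows that $T_\theta u^+\le u^+$. The function $\psi_{-\theta}$ is convex, and the same argument gives $T_{-\theta}u^-\ge u^-$.

Let $Y_k$ be the largest coordinate of the two vectors $\vbar^k-u^+$ and $u^--\vbar^k$. Then $Y_0\le H$, and
\begin{equation}\label{eq:env}
T_\theta\vbar^k\le u^++\gamma Y_k,\qquad T_{-\theta}\vbar^k\ge u^--\gamma Y_k,\qquad \|e^k\|\le Y_k+\theta H^2/8.
\end{equation}
Under \eqref{eq:harmonic}, $w_{0,k}=0$ for $k\ge1$. Also $w_{j+1,k}/w_{j,k}=(j+a-1)/j\ge1$ for $1\le j<k$, so $w_{j,k}\le\alpha_{k-1}$. Define
\[
M_k=\max_{i,\pm}\ \sum_{j=1}^k\frac{w_{j,k}}{\alpha_{k-1}}D_j^\pm(i),\qquad D_j^\pm=\pm\theta\big(\vhat^j-T_{\pm\theta}\vbar^{j-1}\big).
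\]
Given the past, $\exp D_j^\pm(i)$ has mean one. By Jensen's inequality, its powers with exponent in $[0,1]$ have conditional mean at most one. Hence $\E e^{M_k}\le2d$. Since $\vbar^k=\sum_{j=1}^kw_{j,k}\vhat^j$, the bounds \eqref{eq:env} give
\[
Y_k\le\gamma(\cL Y)_k+\alpha_{k-1}M_k/\theta,\qquad k\ge1.
\]

Unrolling this inequality gives $Y_n\le\pi_0H+\sum_{k=1}^n\pi_kM_k$, with deterministic coefficients $\pi_k\ge0$. By convexity, the average $\bar M=\sum_{k=1}^n\pi_kM_k/\sum_{k=1}^n\pi_k$ also satisfies $\E e^{\bar M}\le2d$. So $\bar M\le L:=\log(2d/p)$ with probability at least $1-p$. On that event $Y_n\le y_n$, where
\[
y_0=H,\qquad y_k=\gamma(\cL y)_k+\alpha_{k-1}L/\theta.
\]

Let $h_k=1/(k+a-1)$, so that $\alpha_{k-1}=ah_k$. Induction gives $(\cL h)_k=ah_k/(a-1)$ for $k\ge1$. By \eqref{eq:ident}, $\gamma(\cL h)_k=(1-\frac1{2a})h_k$, and a second induction gives
\[
y_k\le\max\{2a^2L/\theta,\ (a-1)H\}\,h_k.
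\]
Choose $\theta=4a\sqrt{Lh_n}/H$. The first entry of the maximum is then the larger, because
\[
L/h_n\ge a\log2\ge\tfrac{16}{27}a\ge4(a-1)^2/a^2.
\]
Both $y_n$ and $\theta H^2/8$ are now at most $\frac12aH\sqrt{Lh_n}$. The result follows from \eqref{eq:env} and $a<\frac32H$.
\end{proof}

\subsection{Extension to the exact constant for bounded rewards}\label{sec:exact}

Bounded rewards limit the total noise along a trajectory, a fact used in \cite{AMK,Li}. The worst Q-learning problem is therefore different from the one in Proposition \ref{prop:worst}, and it has its own optimal gain. For a deterministic stepsize sequence $\alpha$, define
\[
\Lambda(\alpha)=\limsup_{d\to\infty}\ \sup\ \limsup_{n\to\infty}\sqrt{\frac n{\log d}}\;\E\|\vbar^n-v^*\|,
\]
where the supremum is over Q-learning problems with $d$ pairs. With $\mu$ and $\nu$ as in \eqref{eq:munu}, let
\[
F(A)=\frac\nu{\sqrt2}\sum_{j=0}^\infty\gamma^js_j,\qquad s_j=\big(1+\mu^2+\dots+\mu^{2j}\big)^{1/2}.
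\]
The series converges exactly when $\gamma\mu<1$, that is, when $A>H/2$. The function $F$ is continuous on $(H/2,\infty)$ and tends to infinity at both ends, so it attains its minimum.

\begin{theorem}\label{thm:exact}
If $\alpha$ has gain $A>H/2$, then $\Lambda(\alpha)=F(A)$. Over all deterministic sequences in $[0,1]$,
\[
\min_\alpha\Lambda(\alpha)=\min_{A>H/2}F(A).
\]
If $\gamma\to1$ and $\beta A\to\omega\in(1/2,\infty)$, then
\begin{equation}\label{eq:gamma}
\beta^2F(A)\to\frac{\sqrt\pi\,\omega\,\Gamma(\omega-1/2)}{4\,\Gamma(\omega)}.
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:exact}. The rule \eqref{eq:harmonic} has $\omega=3/2$, where the limit \eqref{eq:gamma} equals $3/4$. Hence the factor $H^2\sqrt{\log d}$ in Theorem \ref{thm:q} is necessary, and its constant $3/2$ is within a factor of two of the best possible.

\section{Numerical comparison of the constants}\label{sec:num}

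Table \ref{tab} evaluates the formulas of Section \ref{sec:opt}; it involves no simulation. For a small target error, the required number of iterations is asymptotically proportional to the tabulated constant. As $\gamma\to1$, OSAVI needs $32/27$ times as many iterations as the new rule in the worst case. The last column shows that knowing the number of iterations in advance is of little help at high discount factors.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|ccc}
$\gamma$ & $(1-\gamma)a$ & New rule & OSAVI & Lower bound, $n$ known\\\hline
$0.5$ & $1.309$ & $1.386$ & $1.500$ & $0.844$\\
$0.9$ & $1.466$ & $1.631$ & $1.900$ & $1.519$\\
$0.99$ & $1.497$ & $1.682$ & $1.990$ & $1.671$\\
$\to1$ & $3/2$ & $27/16$ & $2$ & $27/16$
\end{tabular}
\caption{The optimal gain, and limits of $(1-\gamma)^3n\cE_n^2/\sigma^2$.}\label{tab}
\end{table}

For bounded rewards, the limit \eqref{eq:gamma} is $\pi/4\approx0.785$ at the gain of OSAVI and $0.75$ at the gain $a$. Its minimum, found numerically, is about $0.747$, near $\omega=1.35$. Thus the single rule \eqref{eq:harmonic} also loses little in this class.

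\section{Conclusion}

We have extended the optimal stepsize theorem of \cite{RFP} from one state, one action and one iteration to general finite MDPs and complete runs, with the error measured against the true value function. The resulting rule has a closed form and attains the exact minimax constant. For Q-learning, the same gain gives a sample complexity without extra logarithmic factors, and we have determined the best asymptotic constant that any deterministic sequence can achieve.

Some questions remain open. We have shown that \eqref{eq:rule} is optimal up to an additive constant, but not that it is the exact minimizer for a given $N$. The lower bound for adaptive rules lets the number of actions grow with $N$, so it does not exclude benefits from adaptation on problems of a fixed size. Asynchronous updates and state-dependent stepsizes are not covered by our analysis.

\appendix

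\section{The exact constant for Q-learning}\label{app:exact}

This appendix proves Theorem \ref{thm:exact}. Let $\xi_*^k=\hat T^kv^*-v^*$. These vectors are i.i.d.\ and bounded, and we write $\sigma(i)\le H$ for the standard deviation of coordinate $i$. Put $W_*^n=\sum_{k=1}^nw_{k,n}\xi_*^k$. The martingale differences $\xi^k-\xi_*^k$ are bounded by $2\|e^{k-1}\|$, so
\[
\E\|W^n-W_*^n\|^2\le4d\sum_{k=1}^nw_{k,n}^2\,\E\|e^{k-1}\|^2.
\]
Suppose that $\zeta_n=O(1/n)$, that $w_{k,n}=o(n^{-1/2})$ for each fixed $k$, and that $\E\|e^n\|\to0$. Since the errors are bounded, we then have
\begin{equation}\label{eq:freeze}
\E\|W^n-W_*^n\|=o(n^{-1/2}).
\end{equation}

\subsection{Upper bound}

Let the gain be $A>H/2$, and fix a problem. By \eqref{eq:gain}, $\E\|e^n\|^2=O(1/n)$. Together with \eqref{eq:chung}, this gives \eqref{eq:freeze}. Define
\[
(P^*u)(i)=\sum_{S'}P(S'\mid i)\max_{x\text{ optimal at }S'}u(S',x).
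\]
Near $v^*$, only optimal actions can be greedy. Hence, with absolute values taken coordinatewise,
\[
|T\vbar^k-Tv^*|\le\gamma P^*|e^k|+C\|e^k\|^2,
\]
where $C$ depends on the problem. Since $\gamma\mu<1$, there is a unique vector $u\ge0$ with $u(i)=\sigma(i)+\gamma\mu(P^*u)(i)$. Put
\[
h_n=\nu\sqrt{\frac{2\log d}{n+1}},\qquad y_n=\E\max_i\big(|e^n(i)|-h_nu(i)\big)_+.
\]
By \eqref{eq:chung}, $\gamma(\cL h)_n(P^*u)(i)=h_n(u(i)-\sigma(i))+o(n^{-1/2})$. Thus \eqref{eq:error} yields
\[
y_n\le\sum_i\E\big(|W_*^n(i)|-h_n\sigma(i)\big)_++\gamma(\cL y)_n+o(n^{-1/2}).
\]
By \eqref{eq:chung} and Lindeberg's theorem, $\sqrt n\,W_*^n(i)$ converges in law to $\nu\sigma(i)Z$, where $Z$ is standard normal. Its second moments are bounded, so the expectations above, multiplied by $\sqrt n$, also converge. We have $\E(|Z|-\sqrt{2\log d})_+\le1/d$. Therefore the finite number $y=\limsup\sqrt n\,y_n$ satisfies $y\le\nu H+\gamma\mu y$, and
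\begin{equation}\label{eq:up}
\limsup_n\sqrt n\,\E\|e^n\|\le\nu\sqrt{2\log d}\,\|u\|+\frac{\nu H}{1-\gamma\mu}.
\end{equation}

We bound $u$ by a sharp form of the total variance argument of \cite{AMK}. Start at $i_0=i$, and follow a policy that attains the maxima in $P^*u$. This policy is optimal. Let $i_t$ and $\chat_t$ be the successive pairs and rewards, and let $\mathcal F_t$ be the history before $\chat_t$ is drawn. Put $\Delta_{t,j}=\E[\chat_j\mid\mathcal F_{t+1}]-\E[\chat_j\mid\mathcal F_t]$. Then
\[
\gamma^t\big(\chat_t+\gamma v^*(i_{t+1})-v^*(i_t)\big)=\sum_{j\ge t}\gamma^j\Delta_{t,j},\qquad
\sum_{t\le j}\E\Delta_{t,j}^2=\operatorname{Var}\chat_j\le\frac14.
\]
The left side of the first identity has conditional standard deviation $\gamma^t\sigma(i_t)$. The Minkowski and Cauchy--Schwarz inequalities give
\[
u(i)=\sum_t(\gamma\mu)^t\,\E\sigma(i_t)\le\sum_j\gamma^j\sum_{t\le j}\mu^t\big(\E\Delta_{t,j}^2\big)^{1/2}\le\frac12\sum_j\gamma^js_j.
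\]
Substituting in \eqref{eq:up} proves that $\Lambda(\alpha)\le F(A)$.

\subsection{A family of hard problems}

Equality in the last bound is approached by a martingale whose absolute value is deterministic, a discrete analogue of the parabolic martingale in \cite{Em}.

Fix $\mu>1$ and integers $J\ge0$ and $m\ge1$. The states are a root $(0,0)$, the states $(t,\pm s_{t-1})$ for $1\le t\le J$, and an absorbing state with zero reward. Each has $m$ identical actions, so $d=(2J+2)m$. At $(t,X)$, draw $X'\in\{-s_t,s_t\}$ with mean $X$, and collect the reward $\frac12(1+X'/s_t)$. Then move to $(t+1,X')$, or to the absorbing state if $t=J$.

The value of $(t,X)$ is $\frac12\sum_{j=t}^J\gamma^{j-t}(1+X/s_j)$, and $\operatorname{Var}X'=\mu^{2t}$. So at depth $t$ the noise $\xi_*$ has standard deviation $\sigma_t=\frac12\mu^t\sum_{j=t}^J\gamma^{j-t}/s_j$, and
\begin{equation}\label{eq:extremal}
\sum_{t=0}^J(\gamma\mu)^t\sigma_t=\frac12\sum_{j=0}^J\gamma^js_j.
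\end{equation}
Start from $\vbar^0=v^*$. Let $M_n^{(t)}\ge0$ be the minimum of $\E\max_xW^n(S,x)$ over states $S$ of depth $t$. The last term of \eqref{eq:error} is the same for all actions at a state. We can therefore maximize over actions, take expectations, and iterate from the root to obtain
\begin{equation}\label{eq:layers}
\E\|e^n\|\ge\sum_{t=0}^J\gamma^t\big(\cL^tM^{(t)}\big)_n.
\end{equation}

\subsection{Lower bound for an arbitrary sequence}

Let $\alpha$ be any deterministic sequence with $\Lambda(\alpha)<\infty$. Any problem can be enlarged by adding isolated states, so $\E\|e^n\|=O(n^{-1/2})$ for every problem.

\emph{Step 1: a change of clock.} A single state with zero reward and $\vbar^0=H$ shows that $\prod_{j<n}(1-\beta\alpha_j)=O(n^{-1/2})$. The hard problem with $J=0$ and $m=1$, together with Khintchine's inequality, shows that $\zeta_n=O(1/n)$. In particular, $\alpha_n\to0$. Choose $n_0\ge1$ with $\alpha_j<1$ for $j\ge n_0$, and set
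\[
\tau_n=-\sum_{j=n_0}^{n-1}\log(1-\alpha_j),\qquad n\ge n_0.
\]
Since $(1-\alpha_j)^\beta\le1-\beta\alpha_j$, we have $e^{-\beta\tau_n}=O(n^{-1/2})$. Thus $\tau_n\to\infty$ and $w_{k,n}=o(n^{-1/2})$ for each fixed $k\ge0$, so \eqref{eq:freeze} holds. Also $\zeta_n\ge(1-w_{0,n})^2/n$, so $\zeta_n$ is of exact order $1/n$. The inequality $\zeta_n\ge e^{-2(\tau_n-\tau_k)}\zeta_k$ then gives $\log(n/k)\le2(\tau_n-\tau_k)+O(1)$ for large $k\le n$.

Define $n(\tau)$ by $\tau_{n(\tau)}\le\tau<\tau_{n(\tau)+1}$, and let $\ell(\tau)=\log n(\tau)$. We have shown that $\ell(\tau)\le2\beta\tau+O(1)$, and that $\ell(\tau)-\ell(\tau-U)$ stays bounded when $U\ge0$ is bounded. Choose $\Theta_r\to\infty$ with $\ell(\Theta_r)/\Theta_r\to\eta\in[0,2\beta]$. For fixed $U\ge0$ and a fixed, sufficiently large $\Theta_0$,
\begin{equation}\label{eq:avg}
\frac1{\Theta_r-\Theta_0}\int_{\Theta_0}^{\Theta_r}\big[\ell(\tau)-\ell(\tau-U)\big]d\tau=\frac{U\ell(\Theta_r)+O(1)}{\Theta_r-\Theta_0}\to\eta U.
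\end{equation}
The number $\eta$ does not depend on the problem. If $\alpha$ has gain $A$, then $\eta=1/A$.

\emph{Step 2: the expected maxima.} Let $g_m$ be the expected maximum of $m$ independent standard normals. We claim that, for every continuous $\varphi\ge0$ on $[0,1]$ with $\int_0^1\varphi^2\le1$,
\begin{equation}\label{eq:test}
\sqrt n\,M_n^{(t)}\ge g_m\sigma_t\sum_{k=1}^nw_{k,n}\,\varphi\Big(\frac{k-1}n\Big)-o(1).
\end{equation}
By \eqref{eq:freeze}, we may replace $W^n$ by $W_*^n$. The function $\mathcal N(w)=\E\max_x\sum_{k=1}^nw_k\xi_*^k(S,x)$ is convex and invariant under permutations of the coordinates of $w$. Fix $q$, and divide $\{1,\dots,n\}$ into $q$ consecutive blocks whose lengths differ by at most one. Let $\bar w$ be the result of averaging $w=(w_{k,n})_{k=1}^n$ within each block. Then $\mathcal N(w)\ge\mathcal N(\bar w)$.

The entries of $\bar w$ are $O(1/n)$, and its Euclidean norm $|\bar w|$ is of exact order $n^{-1/2}$. Lindeberg's theorem and uniform integrability give $\mathcal N(\bar w)=g_m\sigma_t|\bar w|+o(n^{-1/2})$. Let $\varphi_k$ be the minimum of $\varphi((j-1)/n)$ over $j$ in the block containing $k$. By the Cauchy--Schwarz inequality,
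\[
\sum_kw_{k,n}\varphi_k=\sum_k\bar w_k\varphi_k\le(1+o(1))\sqrt n\,|\bar w|.
\]
Since $\varphi$ is uniformly continuous and $q$ is arbitrary, \eqref{eq:test} follows.

\emph{Step 3: averaging over time.} For $k>n_0$, we have $w_{k,n}=\int_{\tau_{k-1}}^{\tau_k}e^{-(\tau_n-s)}ds$. Fix a compact interval $I\subset(0,\infty)$. Since $0\le\tau-\tau_{n(\tau)}\to0$, for all large $\tau$ and all nonnegative sequences $y$,
\begin{equation}\label{eq:kernel}
(\cL y)_{n(\tau)}\ge\int_Ie^{-u}y_{n(\tau-u)}\,du.
\end{equation}
Fix any $A>1/2$. For $u\in I$, the ratios $n(\tau-u)/n(\tau)$ eventually lie in an interval $[\epsilon,1]$ with $\epsilon>0$. Choose a continuous $\varphi$ with $0\le\varphi(y)\le\sqrt{2A-1}\,y^{A-1}$, and with equality on the right on $[\epsilon,1]$. Then $\int_0^1\varphi^2\le1$.

Apply \eqref{eq:kernel} $t$ times, then \eqref{eq:test}, and then \eqref{eq:kernel} once more. With $U=u_1+\dots+u_t$, this gives
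\[
\sqrt{n(\tau)}\,\big(\cL^tM^{(t)}\big)_{n(\tau)}\ge g_m\sigma_t\sqrt{2A-1}\int_{I^{t+1}}e^{-U-u_0+D(\tau)}\,du_0\cdots du_t-o(1),
\]
where
\[
D(\tau)=\tfrac12\big[\ell(\tau)-\ell(\tau-U)\big]-(A-1)\big[\ell(\tau-U)-\ell(\tau-U-u_0)\big].
\]
By \eqref{eq:avg}, the average of $D$ over $[\Theta_0,\Theta_r]$ tends to $\eta U/2-(A-1)\eta u_0$. Insert the bound in \eqref{eq:layers} and average over $\tau$. Apply Jensen's inequality for each fixed $(u_0,\dots,u_t)$, followed by Fatou's lemma. Letting $I$ increase to $(0,\infty)$, we obtain
\begin{equation}\label{eq:low}
\limsup_n\sqrt n\,\E\|e^n\|\ge g_m\frac{\sqrt{2A-1}}{1+(A-1)\eta}\sum_{t=0}^J\Big(\frac\gamma{1-\eta/2}\Big)^t\sigma_t.
\end{equation}

If $\eta=0$, taking $m=2$ and $A\to\infty$ contradicts $\E\|e^n\|=O(n^{-1/2})$. So we can take $A=1/\eta\ge H/2$, and build the hard problem with the corresponding $\mu=(1-\eta/2)^{-1}$. By \eqref{eq:extremal}, the right side of \eqref{eq:low} is $\frac12g_m\nu\sum_{j\le J}\gamma^js_j$. For fixed $J$, we have $g_m/\sqrt{\log d}\to\sqrt2$ as $m\to\infty$. Letting $J\to\infty$ gives $\Lambda(\alpha)\ge F(1/\eta)$. Together with the upper bound, this proves the first two claims of the theorem.

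\subsection{The limit as $\gamma\to1$}

Suppose that $\beta A\to\omega$ and $\beta j\to y$. Since $s_j^2=(\mu^{2j+2}-1)/(\mu^2-1)$, we have
\[
\sqrt\beta\,\gamma^js_j\to e^{-y}\sqrt{\omega(e^{y/\omega}-1)}.
\]
These terms are bounded by a constant multiple of $(\gamma\mu)^j$, and $(1-\gamma\mu)/\beta\to1-1/(2\omega)>0$. Also $\nu\sqrt{\beta/2}\to\sqrt\omega/2$. By dominated convergence,
\[
\beta^2F(A)\to\frac\omega2\int_0^\infty e^{-y}\sqrt{e^{y/\omega}-1}\,dy=\frac{\omega^2}2\int_0^1s^{\omega-3/2}(1-s)^{1/2}\,ds.
\]
Evaluating the beta integral gives \eqref{eq:gamma}. \qed

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:osavi}}

Scale so that $\sigma=1$. In the single-state model,
\[
x_n:=1-\beta\delta^n=\prod_{j<n}(1-\beta\alpha_j),\qquad \lambda^{n+1}=(1-\beta\alpha_n)^2\lambda^n+\alpha_n^2.
\]
Put $y_n=\beta\lambda^n+c^2x_n^2$. For $n\ge1$, these relations and \eqref{eq:osavi} give
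\[
y_{n+1}=(1-\beta\alpha_n)^2y_n+\beta\alpha_n^2,\qquad \frac{y_n}{1+y_n}\le\alpha_n\le\frac{y_n}{1+\beta y_n}.
\]
Minimizing the quadratic in $\alpha_n$ gives $y_{n+1}\ge y_n/(1+\beta y_n)$. The upper bound on $\alpha_n$ gives $y_{n+1}\le(1-\beta\alpha_n)y_n$. Hence $y_n$ decreases, and
\[
\frac\beta{1+y_n}\le\frac1{y_{n+1}}-\frac1{y_n}\le\beta.
\]
It follows that $y_n\to0$, then that $ny_n\to H$, and finally that $n\alpha_n\to H$.

Now let $c=1$. We have $x_1=\gamma$ and $y_1=\beta+\gamma^2\le1$. The ratio $y_n/x_n$ is nonincreasing, so
\[
x_n\ge\gamma y_n/y_1\ge\gamma/(1+\beta(n-1)).
\]
At $n=\lceil\frac12H\log H\rceil$, the squared bias $H^2x_n^2$ is therefore at least $4\gamma^2H^2/(2+\log H)^2$. The constant stepsize $1$ has mean squared error at most $\gamma^{2n}H^2+1/(1-\gamma^2)\le2H$. Dividing gives the claim. \qed

\subsection{Proof of Lemma \ref{lem:tangent}}

Using \eqref{eq:ident} to compare coefficients, we obtain
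\[
\frac{1+y-\kappa}{a^3}-y(\beta-\gamma y)^2=\gamma\Big(y-\frac1{2a-1}\Big)^2\Big(\frac2a-\gamma y\Big).
\]
If $\gamma y\le\beta$, the right side is nonnegative because $\beta<2/a$. If $\gamma y>\beta$, then $f(y)=0$, and the first bound holds because $\kappa<1$. The maximum of $f$ is attained at $y=\beta/(3\gamma)$, which gives the second bound. Finally,
\[
\frac{27}{16}-\beta^3K=\frac{27}{16}-\frac{(3a-1)^3}{8a^2(2a-1)}=\frac{27a^2-18a+2}{16a^2(2a-1)}>0,
\]
since $a>1$. \qed

\begin{thebibliography}{99}

\bibitem{AMK} M. G. Azar, R. Munos, and H. J. Kappen, ``Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model,'' \emph{Machine Learning}, vol. 91, 2013.

\bibitem{BLW} S. Bonnerjee, Z. Lou, and W. B. Wu, ``Sharp asymptotic theory for Q-learning with LDTZ learning rate and its generalization,'' arXiv:2604.04218, 2026.

\bibitem{Ch} K. L. Chung, ``On a stochastic approximation method,'' \emph{Annals of Mathematical Statistics}, vol. 25, 1954.

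\bibitem{DM} A. M. Devraj and S. P. Meyn, ``Fastest convergence for Q-learning,'' arXiv:1707.03770, 2017.

\bibitem{Dv} A. Dvoretzky, ``On stochastic approximation,'' in \emph{Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability}, vol. 1, 1956.

\bibitem{Em} M. \'Emery, ``On the Az\'ema martingales,'' in \emph{S\'eminaire de Probabilit\'es XXIII}, 1989.

\bibitem{EM} E. Even-Dar and Y. Mansour, ``Learning rates for Q-learning,'' \emph{Journal of Machine Learning Research}, vol. 5, 2003.

\bibitem{GP} A. P. George and W. B. Powell, ``Adaptive stepsizes for recursive estimation with applications in approximate dynamic programming,'' \emph{Machine Learning}, vol. 65, 2006.

\bibitem{HM} R. A. Howard and J. E. Matheson, ``Risk-sensitive Markov decision processes,'' \emph{Management Science}, vol. 18, 1972.

\bibitem{Jin} C. Jin, Z. Allen-Zhu, S. Bubeck, and M. I. Jordan, ``Is Q-learning provably efficient?'' in \emph{Advances in Neural Information Processing Systems}, 2018.

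\bibitem{Li} G. Li, C. Cai, Y. Chen, Y. Wei, and Y. Chi, ``Is Q-learning minimax optimal? A tight sample complexity analysis,'' \emph{Operations Research}, vol. 72, 2024. arXiv:2102.06548.

\bibitem{Pe} Y. Peng, ``Hitting-time bounds for asynchronous Q-learning,'' arXiv:2610.13901, 2026.

\bibitem{RFP} I. O. Ryzhov, P. I. Frazier, and W. B. Powell, ``A new optimal stepsize for approximate dynamic programming,'' \emph{IEEE Transactions on Automatic Control}, vol. 60, 2015. arXiv:1407.2676.

\bibitem{TS} S. Thrun and A. Schwartz, ``Issues in using function approximation for reinforcement learning,'' in \emph{Proceedings of the Connectionist Models Summer School}, 1993.

\bibitem{Wa} M. J. Wainwright, ``Stochastic approximation with cone-contractive operators: Sharp $\ell_\infty$-bounds for Q-learning,'' arXiv:1905.06265, 2019.

\bibitem{Wb} M. J. Wainwright, ``Variance-reduced Q-learning is minimax optimal,'' arXiv:1906.04697, 2019.

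\bibitem{WD} C. J. C. H. Watkins and P. Dayan, ``Q-learning,'' \emph{Machine Learning}, vol. 8, 1992.

\bibitem{ZX} Y. Zhang and Q. Xie, ``Steady-state convergence of stochastic approximation,'' arXiv:2609.14922, 2026.

\end{thebibliography}

\end{document}
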